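\documentclass[11pt]{article}
\usepackage{times,amsmath,amsfonts,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}

\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\XX{\mathcal{X}}

\begin{document}

\title{Sterne's P-Value Function in Discrete Models\\ --
	A Short Proof of D\"umbgen's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
D\"umbgen (2021) determined the shape of Sterne's p-value function in discrete exponential families with strictly log-concave weights. Its values at the jump points are strictly monotone on either side of its maximum, and between two jumps away from the maximum, one minus the p-value is strictly log-concave. We give a short proof of the full theorem which needs no auxiliary lemmas and no extremal distributions. The first property is obtained by summing one pointwise inequality, and the second by conditioning on the distance between two independent observations. The argument also shows that an extra assumption made in the case of unbounded support is always satisfied.

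\paragraph{AMS subject classification:}
62F25, 60E15.

\paragraph{Key words:}
Conditional variance, discrete exponential family, exact confidence bound, linear interpolation, log-concavity.

\section{Introduction}

Sterne's (1954) test takes as its p-value the total probability of all outcomes which are no more likely than the observed one. Inverting this test is delicate, because the p-value is a discontinuous function of the parameter and in general not unimodal; see Fay (2010) and Thulin and Zwanzig (2017). D\"umbgen (2021) gave an inversion algorithm for exponential families with strictly log-concave weights. It rests on a theorem with three parts: (a)~a formula for the p-value, (b)~monotonicity along the jump points, and (c)~log-concavity between them.

Part~(a) is elementary. D\"umbgen proves part~(b) by passing to extremal geometric weights, justifying this step with two likelihood ratio comparisons, and evaluating the resulting series. He reduces part~(c) to the fact that conditioning on an interval lowers the variance. This fact is obtained by enlarging the interval one point at a time, with the help of two lemmas: a comparison with a log-linear distribution having the same mean, and an explicit calculation of the variance of truncated geometric distributions. We know of no other proof of the complete theorem.

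The present proof keeps his argument for part~(a) and his first steps for the other parts, namely the passage to odds in~(b) and to variances in~(c). The rest is replaced. For part~(b) we compare the weights at one jump point with a linear interpolation of the weights at the next. The difference has an evident sign, and summing it gives the result. This argument appears to be new.

For part~(c) we adapt an idea of Chen (2011, Section~3). For log-concave densities on the real line, the variance inequality goes back to Mailhot (1987); see also Burdett (1996). Chen rederived it from a likelihood ratio ordering for the distance between two independent observations, using the composition formula for totally positive kernels. He treats integer-valued variables by a different method, which for unimodal weights covers intervals on one side of the mode. On the integers we verify the ordering term by term, for both ends of the interval at once, and obtain the strict inequality which part~(c) requires.

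Section~\ref{Setting} fixes the notation, Section~\ref{Sterne} states the theorem and a corollary, and Section~\ref{Proofs} contains the proofs.

\section{The general setting}
\label{Setting}

The assumptions are those of D\"umbgen (2021). We are given weights $w_y$, $y \in \Z$, which are positive on an interval $\XX$ of integers and zero elsewhere. They satisfy $\sum_y w_y e^{\eta y} < \infty$ for every $\eta \in \R$, and
\begin{equation}
\label{eq:lc}
	w_{y+1}/w_y \ > \ w_{z+1}/w_z
	\quad\text{for} \ y, z \in \XX \ \text{with} \ y < z .
\end{equation}
Let $P_\eta$ be the distribution with probability weights
\[
	f_\eta(y) \ := \ w_y e^{\eta y} \Big/ \sum_{z} w_z e^{\eta z} ,
\]
and let $F_\eta$ be its distribution function. Since the series converges for all real $\eta$, it may be differentiated term by term, and $P_\eta$ has finite moments of all orders. If $\XX$ has a largest point, we admit the parameter $\infty$, with $P_\infty$ the unit mass at that point. A smallest point and the parameter $-\infty$ are treated in the same way. The binomial, Poisson and noncentral hypergeometric families are examples.

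Sterne's p-value for an observation $x \in \XX$ and a parameter $\eta$ is
\[
	\pi(x,\eta) \ := \ P_\eta \bigl( \{ y \in \XX : f_\eta(y) \le f_\eta(x) \} \bigr) .
\]
His confidence bounds at level $1 - \alpha$ are the infimum and supremum of $\{\eta : \pi(x,\eta) > \alpha\}$.

\section{Sterne's p-value function}
\label{Sterne}

\subsection{Analytical properties of $\pi(x,\cdot)$}

Two different points $x, k \in \XX$ are equally likely under the parameter
\[
	\theta_{k,x} \ := \ \frac{\log w_x - \log w_k}{k - x} .
\]
This is minus the slope of a chord of the strictly concave sequence $(\log w_y)_{y \in \XX}$, so it increases strictly with $k \in \XX \setminus \{x\}$. At finite ends of $\XX$ we put $\theta_{\inf(\XX)-1,x} := -\infty$ and $\theta_{\sup(\XX)+1,x} := \infty$.

\begin{Theorem}[D\"umbgen 2021]
\label{Main}
Let $x \in \XX$.

\noindent
\textbf{(a)} \ Each $\theta_{k,x}$ with $k \in \XX \setminus \{x\}$ is a jump point of $\pi(x,\cdot)$, and
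\[
	\pi(x,\eta) = \begin{cases}
		1 & \text{if} \ \theta_{x-1,x} \le \eta \le \theta_{x+1,x} , \\
		1 - F_\eta(k-1) + F_\eta(x)
		  & \text{if} \ k > x+1, \ \theta_{k-1,x} < \eta \le \theta_{k,x} , \\
		F_\eta(x)
		  & \text{if} \ x < \sup(\XX) < \infty, \ \eta > \theta_{\sup(\XX),x} , \\
		1 - F_\eta(x-1) + F_\eta(k)
		  & \text{if} \ k < x-1, \ \theta_{k,x} \le \eta < \theta_{k+1,x} , \\
		1 - F_\eta(x-1)
		  & \text{if} \ x > \inf(\XX) > -\infty, \ \eta < \theta_{\inf(\XX),x} .
	\end{cases}
\]

\noindent
\textbf{(b)} \ The sequence $k \mapsto \pi(x,\theta_{k,x})$ increases strictly for $k < x$ and decreases strictly for $k > x$.

\noindent
\textbf{(c)} \ Let $k \in \XX$ with $|k - x| \ge 2$. Then $\pi(x,\cdot) = 1 - \exp(\psi_{k,x})$ on $(\theta_{k-1,x},\theta_{k,x}]$ if $k > x$, and on $[\theta_{k,x},\theta_{k+1,x})$ if $k < x$, for some strictly concave function $\psi_{k,x} : \R \to \R$.
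\end{Theorem}

In D\"umbgen's algorithm, part~(b) justifies a binary search over the jump points, and part~(c) justifies a second binary search between two adjacent ones.

\subsection{The case of unbounded $\XX$}

If $\XX$ is unbounded, the first search needs the p-values at the jump points to fall below $\alpha$ eventually. D\"umbgen (2021, Condition~(2)) assumes that they tend to zero and checks this for the Poisson family. Our proof of part~(b) shows that the assumption may be dropped.

\begin{Corollary}
\label{Limit}
If $\XX$ is unbounded and $x \in \XX$, then $\pi(x,\theta_{k,x}) \to 0$ as $|k| \to \infty$ within $\XX$.
\end{Corollary}

\section{Proofs}
\label{Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{Main}~(a)]
For real $\eta$ and $y \in \XX \setminus \{x\}$ we have $f_\eta(y)/f_\eta(x) = \exp \bigl( (y - x)(\eta - \theta_{y,x}) \bigr)$. Hence $1 - \pi(x,\eta)$ is the probability under $P_\eta$ of
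\[
	\{ y \in \XX : y > x, \ \theta_{y,x} < \eta \} \ \cup \
	\{ y \in \XX : y < x, \ \theta_{y,x} > \eta \} .
\]
Since $\theta_{y,x}$ increases strictly with $y$, in the five cases listed this set is, respectively, empty, $\{x+1,\ldots,k-1\}$, $\{x+1,\ldots,\sup(\XX)\}$, $\{k+1,\ldots,x-1\}$ and $\{\inf(\XX),\ldots,x-1\}$. When $\eta$ passes $\theta_{k,x}$, the set changes by the single point $k$, which causes a jump of height $f_{\theta_{k,x}}(k) > 0$. For $\eta = \pm\infty$, the p-value is $1$ if $P_\eta$ is the unit mass at $x$ and $0$ otherwise, in agreement with the formula.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Main}~(b)]
Replacing $w_y$ with $w_{x+y}$ or $w_{x-y}$, we only have to show that $\pi(0,\theta_{k,0}) > \pi(0,\theta_{k+1,0})$ when $0, k \in \XX$ and $k \ge 1$. If $k + 1 \notin \XX$, the right side is $\pi(0,\infty) = 0$ and the claim is clear. So let $k+1 \in \XX$, and put
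\[
	u_y \ := \ w_y \exp(\theta_{k,0} \, y) , \qquad
	v_y \ := \ w_y \exp(\theta_{k+1,0} \, y) , \qquad y \in \Z .
\]
Then $u_k = w_0 = v_{k+1}$. Thus $\rho := v_{k+1}/v_k$ equals $u_k/v_k$, and therefore $u_y = \rho^{y/k} v_y$ for all $y$.

Stretching $[0,k]$ onto $[0,k+1]$ moves $y$ to $y + t$, where $t := y/k$. This suggests comparing $u_y$ with $\tilde{v}_y := (1 - t) v_y + t v_{y+1}$. For every $y \in \Z$,
\begin{equation}
\label{eq:key}
	\tilde{v}_y - u_y
	\ = \ t \, (v_{y+1} - \rho v_y) \ + \ (1 - t + t\rho - \rho^t) \, v_y .
\end{equation}
Both terms on the right are nonnegative if $0 < t < 1$ and nonpositive otherwise. For the second term this is the convexity of $t \mapsto \rho^t$. For the first term it holds because, by \eqref{eq:lc}, $v_{y+1} - \rho v_y$ is nonnegative for $y \le k$ and nonpositive for $y \ge k$. At $y = k+1$, the first term is strictly negative.

Now we sum \eqref{eq:key} over $I := \{1,\ldots,k-1\}$ and over $I^c := \Z \setminus I$. All series converge absolutely, and we write $u(I) := \sum_{y \in I} u_y$ and so on. The weight $v_z$ enters $\tilde{v}_z$ with coefficient $1 - z/k$ and $\tilde{v}_{z-1}$ with coefficient $(z-1)/k$. These coefficients add up to $c := 1 - 1/k$; the former vanishes for $z = k$ and the latter for $z = 1$. With $J := \{1,\ldots,k\}$, this gives $\tilde{v}(I) = c \, v(J)$ and $\tilde{v}(I^c) = c \, v(J^c)$. Consequently,
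\begin{equation}
\label{eq:sums}
	u(I) \ \le \ c \, v(J)
	\qquad\text{and}\qquad
	u(I^c) \ > \ c \, v(J^c) .
\end{equation}
Together with part~(a), this yields
\[
	\frac{1}{\pi(0,\theta_{k,0})} - 1
	\ = \ \frac{u(I)}{u(I^c)}
	\ \le \ \frac{c \, v(J)}{u(I^c)}
	\ < \ \frac{v(J)}{v(J^c)}
	\ = \ \frac{1}{\pi(0,\theta_{k+1,0})} - 1 . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Main}~(c)]
Let $a,\ldots,b$ be the integers strictly between $x$ and $k$. By part~(a), it suffices to show that $\psi(\eta) := \log P_\eta(\{a,\ldots,b\})$ satisfies $\psi''(\eta) < 0$ for every $\eta \in \R$. Write $f := f_\eta$, let $X, X'$ be independent with distribution $P_\eta$, and put $D := |X - X'|$. Let $A$ be the event that both $X$ and $X'$ lie in $[a,b]$, and let $r(d) := \Pr(A \mid D = d)$. Differentiating twice gives
\begin{align*}
	\psi''(\eta) \
	&= \ \Var(X \mid a \le X \le b) - \Var(X) \\
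	&= \ \frac{\Ex(D^2 \mid A) - \Ex(D^2)}{2}
	\ = \ \frac{\Cov(D^2, r(D))}{2 \Pr(A)} .
\end{align*}

We claim that $r$ is non-increasing. It vanishes for $d > b - a$. For $0 \le d \le b - a$, let $S_d := \sum_{z=a}^{b-d} f(z) f(z+d) > 0$. A pair of points at distance $d$ which is not contained in $[a,b]$ leaves this interval on exactly one side, so
\[
	\frac{1}{r(d)} \ = \ 1
		\ + \sum_{y \in \XX, \, y < a} \frac{f(y) f(y+d)}{S_d}
		\ + \sum_{y \in \XX, \, y > b} \frac{f(y) f(y-d)}{S_d} .
\]
A summand with $y < a$ is the reciprocal of
\[
	\sum_{z=a}^{b-d} \frac{f(z)}{f(y)} \cdot \frac{f(z+d)}{f(y+d)} .
\]
As $d$ grows, this sum loses terms, and each remaining term decreases by \eqref{eq:lc}, because $z > y$. Thus the summands with $y < a$ increase with $d$. By reflection, so do those with $y > b$, and the claim follows.

Finally, with an independent copy $D'$ of $D$,
\[
	2 \, \Cov(D^2, r(D)) \ = \ \Ex \bigl[ (D^2 - D'^2) \, (r(D) - r(D')) \bigr] \ < \ 0 .
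\]
Indeed, the product is never positive, and it is negative when $D = 0$ and $D' = |k - x| > b - a$, which happens with positive probability.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{Limit}]
As in part~(b), we may take $x = 0$ and $k \to \infty$. In the notation used there, let $T_k := u(I^c)$, so that $v(J^c) = T_{k+1}$. By \eqref{eq:sums}, $T_k/(k-1)$ decreases for $k \ge 2$, whence $T_k \le k T_2$. By log-concavity,
\[
	(u_y + u_{k+1-y})/2 \ \ge \ \sqrt{u_y u_{k+1-y}} \ \ge \ \sqrt{u_1 u_k}
	\quad\text{for} \ 1 \le y \le k ,
\]
whence $u(\Z) \ge k \sqrt{u_1 u_k}$. Therefore
\[
	\pi(0,\theta_{k,0}) \ = \ \frac{T_k}{u(\Z)}
	\ \le \ \frac{T_2}{\sqrt{w_0 w_1}} \, \exp(-\theta_{k,0}/2) .
\]
Here $\theta_{k,0} \to \infty$, because $w_k \exp(\theta_{k,0} \, k) = w_0$ while $w_k e^{\eta k} \to 0$ for every real $\eta$.
\end{proof}

\begin{thebibliography}{9}
\bibitem{Burdett_1996}
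	\textsc{Burdett, K.} (1996).
	\newblock Truncated means and variances.
	\newblock \textsl{Economics Letters \textbf{52}}, 263--267.
\bibitem{Chen_2011}
	\textsc{Chen, J.} (2011).
	\newblock A partial order on uncertainty and information.
	\newblock arXiv:1108.1505.
\bibitem{Duembgen_2021}
	\textsc{D\"umbgen, L.} (2021).
	\newblock Exact confidence bounds in discrete models -- algorithmic aspects of Sterne's method.
	\newblock arXiv:2111.12937.
\bibitem{Fay_2010}
	\textsc{Fay, M.P.} (2010).
	\newblock Two-sided exact tests and matching confidence intervals for discrete data.
	\newblock \textsl{The R Journal \textbf{2}}(1), 53--58.
\bibitem{Mailhot_1987}
	\textsc{Mailhot, L.} (1987).
	\newblock Ordre de dispersion et lois tronqu\'ees.
	\newblock \textsl{C.\ R.\ Acad.\ Sci.\ Paris, S\'er.\ I Math.\ \textbf{304}}, 499--501.
\bibitem{Sterne_1954}
	\textsc{Sterne, T.E.} (1954).
	\newblock Some remarks on confidence or fiducial limits.
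	\newblock \textsl{Biometrika \textbf{41}}, 275--278.
\bibitem{Thulin_Zwanzig_2017}
	\textsc{Thulin, M.} and \textsc{S.\ Zwanzig} (2017).
	\newblock Exact confidence intervals and hypothesis tests for parameters of discrete distributions.
	\newblock \textsl{Bernoulli \textbf{23}}, 479--502.
\end{thebibliography}

\end{document}
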